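\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[onehalfspacing]{setspace}
\usepackage[authoryear,round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\oF}{\overline{F}}
\newcommand{\oH}{\overline{H}}

\begin{document}
\title{Power-Law Cluster Sizes and the Cluster Score:\\
A Proof by Chebyshev's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A few large clusters can determine the tail of a cluster score.
Sasaki and Wang (2022) make this precise for cluster sizes that follow a power law with exponent below two.
Their proof quotes a limit theorem for random sums of dependent variables.
We give a short proof from first principles.
The cluster score equals the cluster size times the individual mean, plus a remainder which the inequalities of Chebyshev and Markov show to be negligible.
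No large deviation inequality is needed, and regular variation enters only through its definition.
The proof gives the exact tail constant, and shows that the result extends to signed scores if and only if their mean is positive.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Cluster-robust (CR) standard errors treat the sum of the scores in each cluster as a single observation.
Their usual justification asks that this sum have a finite variance, or that the square of the largest cluster size be small relative to the sample size.

The main theorem of \citet[Theorem 1]{SW22} says that power-law cluster sizes can defeat both requirements.
Let the cluster sizes $N_g$ have tail exponent $\beta\in(1,2)$, and let $N$ be the sample size.
Then $\max_g N_g^2/N$ diverges.
If the non-negative individual scores $Z_{gi}$ have a larger tail exponent $\alpha$, then the cluster score $\Sigma_g=\sum_{i=1}^{N_g}Z_{gi}$ inherits the exponent $\beta$.
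The second statement is the harder one, and its original proof rests on an external theorem.

We prove both statements directly.
With $\mu=\E[Z_{gi}]$, write
\begin{equation}\label{eq:split}
\Sigma_g=\mu N_g+R_g,
\qquad
R_g=\sum_{i=1}^{N_g}(Z_{gi}-\mu),
\end{equation}
and pick $p$ strictly between $\beta$ and $\min\{\alpha,2\}$.
A centered sum of $n$ scores exceeds $t$ in absolute value with probability at most a constant times $nt^{-p}$.
This bound is linear in $n$, and $N_g$ has a finite mean.
Hence the tail of $R_g$ is $O(t^{-p})$, which is negligible beside the tail of $\mu N_g$.

\section{Relation to the Literature}\label{sec:literature}

\citet[Appendix A.1]{SW22} pass from a bounded copula density to extended negative dependence, and then apply a tail theorem for random sums under that dependence.
Their paper has since been merged into \citet{CSW25}, whose main negative result takes the tail behavior of the cluster score as an assumption.

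For i.i.d.\ summands, the relation $\Pp(\Sigma_g>t)\sim\Pp(\mu N_g>t)$ goes back to \citet{St73}.
See also \citet[Proposition 4.3]{FGMS06} and \citet{DFK10}.
The shortest proof that we know, and the closest to ours, is that of \citet[Theorems 3.1--3.2]{RS08}.
Like them, we average a bound for fixed $n$ over the law of $N_g$, and compare $\mu N_g$ with $(1\pm\epsilon)t$.
They control upward deviations by a large deviation inequality of \citet[Lemma 2.3]{Ta06}, downward deviations by Chernoff's bound, and the tail of $N_g$ by its Matuszewska index.
These tools let them treat consistently varying tails and the boundary case $\alpha=\beta$, which we do not treat.
Our observation is that none of them is needed when $\beta<\alpha$, since one crude two-sided bound suffices.

Another route writes $\Sigma_g$ as $N_g$ times a within-cluster average.
One then checks a law of large numbers and a moment condition for the averages, and invokes a generalized Breiman lemma such as \citet[Corollary 3.6.7]{BMM25}.
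The additive split \eqref{eq:split} needs no such lemma, because the coefficient of $N_g$ is a constant.
Nor does it need Potter's bounds or Karamata's theorem.

The ingredients that we keep are not new.
Comparison with independent variables under a bounded copula density is used by \citet[Equation (4.12)]{YY11}.
Our bound for fixed $n$ is a weak form of the inequality of \citet{vBE65}.
We derive it by the truncation familiar from the weak law of large numbers.

\section{Review of the Setting}\label{sec:setting}

There are $G$ independent clusters of sizes $N_1,\dots,N_G\geq1$, and $N=\sum_{g=1}^GN_g$.
In the linear model
\begin{equation}\label{eq:model}
Y_{gi}=X_{gi}'\theta+U_{gi},\qquad \E[U_g|X_g]=0,
\end{equation}
the cluster score is $S_g=X_g'U_g$, where $X_g$, $Y_g$ and $U_g$ stack the observations in cluster $g$.
Each coordinate of $S_g$ is a random sum $\Sigma_g=\sum_{i=1}^{N_g}Z_{gi}$.
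Theorems \ref{thm:main} and \ref{thm:average} below concern general sums of this form and do not impose \eqref{eq:model}.

For a distribution function $F$, write $\oF=1-F$.
Call $F$ regularly varying (RV) with exponent $\alpha$ if $\oF(zt)/\oF(t)\to z^{-\alpha}$ as $t\to\infty$ for every $z>0$.
The conditions of \citet[Section 4]{SW22} are as follows.

\begin{assumption}\label{a:cluster}
${}$
\begin{enumerate}
\item The $Z_{gi}$ have a common distribution $F$, which is RV with exponent $\alpha>1$.
They are non-negative or, more generally, satisfy $\Pp(Z_{gi}<-t)=o(\oF(t))$.
\item There is $M<\infty$ such that, for every $n$, the vector $(Z_{g1},\dots,Z_{gn})$ has a copula with density $c_n\leq M$.
\item The $N_g$ have a common distribution $H$, which is RV with exponent $\beta>1$, and $N_g$ is independent of $(Z_{g1},Z_{g2},\dots)$.
\end{enumerate}
\end{assumption}

Two conventions are made explicit here.
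The sign condition in Part 1 comes from the discussion that follows the original assumption.
In Part 2, the original phrase ``uniformly bounded'' is taken to include uniformity in $n$.
Remark \ref{remark:uniform} shows that the theorem would otherwise be false.

\section{The Non-Robustness Theorem}\label{sec:main}

Let $\mu=\E[Z_{gi}]$.
Non-negative scores, for which the original theorem is formulated, always have $\mu>0$, because an RV distribution has unbounded support.

\begin{theorem}\label{thm:main}
Let Assumption \ref{a:cluster} hold with $\beta<2$. Then
\[
\frac{\max_{g\leq G}N_g^2}{N}\to\infty\quad\text{almost surely as }G\to\infty.
\]
Suppose also that $\beta<\alpha$.
If $\mu>0$, then $\Pp(\Sigma_g>t)/\oH(t)\to\mu^\beta$, and hence
\begin{equation}\label{eq:rv}
\lim_{t\to\infty}\frac{\Pp(\Sigma_g>zt)}{\Pp(\Sigma_g>t)}=z^{-\beta}
\quad\text{for every }z>0.
\end{equation}
If $\mu\leq0$, then \eqref{eq:rv} fails.
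\end{theorem}

\noindent
Appendix \ref{sec:proof:main} contains the complete proof.

Theorem \ref{thm:main} sharpens the original statement by giving almost sure divergence and the constant $\mu^\beta$.
Three remarks describe the role of its conditions.

\begin{remark}[Signed Scores]\label{remark:signed}
\citet{SW22} assert that \eqref{eq:rv} carries over to signed scores with a negligible left tail.
By Theorem \ref{thm:main}, this is correct exactly when $\mu>0$.
I.i.d.\ centered Pareto variables give a counterexample.
The distinction matters, because the scores of \eqref{eq:model} have mean zero.
Such scores can inherit the exponent $\beta$ only under stronger dependence than Assumption \ref{a:cluster}.2 permits, as with the cluster effects in Section 7 of that paper.
\end{remark}

\begin{remark}[Other Tail Exponents]\label{remark:exponents}
The proof uses $F$ only through $\E|Z_{gi}|^p<\infty$ for some $p>\beta$, so thin-tailed scores are covered as well.
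The statements about $\Sigma_g$ also hold when $2\leq\beta<\alpha$.
See Appendix \ref{sec:details:exponents}.
\end{remark}

\begin{remark}[Uniformity of the Copula Bound]\label{remark:uniform}
If $M$ may depend on $n$, then \eqref{eq:rv} can fail even for non-negative scores.
Appendix \ref{sec:details:uniform} gives an example.
\end{remark}

\section{The Weighted Estimator}\label{sec:wcr}

As a remedy, \citet{SW22} weight cluster $g$ by $1/N_g$.
Their two theorems on this weighted CR (WCR) method play no part in the proof of Theorem \ref{thm:main}.
We include them because equally elementary arguments prove them.

\begin{theorem}\label{thm:average}
Under Assumption \ref{a:cluster}, $\Pp(\Sigma_g/N_g>t)/\oF(t)\to\E[N_g^{1-\alpha}]\in(0,1]$ as $t\to\infty$.
Hence the distribution of $\Sigma_g/N_g$ is RV with exponent $\alpha$.
\end{theorem}

\noindent
Appendix \ref{sec:proof:average} contains the proof.

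Put $A_g=X_g'X_g/N_g$ and $B_g=S_g/N_g$, and define
\begin{align*}
\widehat\theta^{\mathrm{WCR}}&=\Big(\sum_gA_g\Big)^{-1}\sum_gX_g'Y_g/N_g,\\
\widehat V^{\mathrm{WCR}}&=a_G\Big(\sum_gA_g\Big)^{-1}\Big(\sum_g\widehat B_g\widehat B_g'\Big)\Big(\sum_gA_g\Big)^{-1}.
\end{align*}
Here $a_G\overset{p}{\to}1$ and $\widehat B_g=X_g'(Y_g-X_g\widetilde\theta)/N_g$, where $\widetilde\theta$ is either $\widehat\theta^{\mathrm{WCR}}$ or the ordinary least squares (OLS) estimator.

\begin{assumption}\label{a:normal}
The triples $(N_g,X_g,Y_g)$ are i.i.d.\ and satisfy \eqref{eq:model}, and $Q=\E[A_g]$ exists and is invertible.
\end{assumption}

\begin{theorem}\label{thm:wcr}
Let Assumption \ref{a:normal} hold, and let each coordinate of the score satisfy Assumption \ref{a:cluster} with $\alpha>2$.
Put $V=Q^{-1}\E[B_gB_g']Q^{-1}$.
Then $\sqrt G(\widehat\theta^{\mathrm{WCR}}-\theta)\overset{d}{\to}\mathcal N(0,V)$ and $G\widehat V^{\mathrm{WCR}}\overset{p}{\to}V$ as $G\to\infty$.
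\end{theorem}

\noindent
Appendix \ref{sec:proof:wcr} contains the proof.

\section{Summary and Discussions}

The non-robustness theorem comes down to the first two moments of the cluster size.
The term $\mu N_g$ in \eqref{eq:split} has an infinite variance when $\mu\neq0$ and $\beta<2$, whereas the remainder $R_g$ is controlled by the finite mean $\E[N_g]$.
The same split shows the limit of the theorem.
For centered scores the first term vanishes, so an account of the failure of CR inference in regressions must go beyond uniformly bounded copula densities.

\appendix
\section*{Appendix}

The theorems are proved in Appendix \ref{sec:proofs}, and Remarks \ref{remark:exponents}--\ref{remark:uniform} in Appendix \ref{sec:details}.
We write $Z$ for a variable with distribution $F$, $T_n=\sum_{i=1}^nZ_{gi}$, and $x_+=\max\{x,0\}$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof:main}

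\begin{proof}
The increments of the sequence $\log\oH(2^k)$ tend to $-\beta\log2$.
Averaging them and using the monotonicity of $\oH$ gives
\begin{equation}\label{eq:log}
\frac{\log\oH(t)}{\log t}\to-\beta.
\end{equation}
The same argument applies to any RV distribution.
Thus $\E[N_g]<\infty$, $\E|Z|^p<\infty$ for $0<p<\alpha$, and $t^{-p}=o(\oH(t))$ for $p>\beta$.

For the first statement, fix $p\in(\beta,2)$.
For each $K\in\mathbb N$ and all large $G$,
\[
\Pp\Big(\max_{g\leq G}N_g^2\leq KG\Big)
=\big(1-\oH(\sqrt{KG})\big)^G
\leq\exp\big(-K^{-p/2}G^{1-p/2}\big).
\]
This is summable in $G$, so $\max_{g\leq G}N_g^2/G\to\infty$ almost surely by the Borel--Cantelli lemma.
The statement follows, since $N/G\to\E[N_g]<\infty$ almost surely.

For the remaining statements, fix $p\in(\beta,\min\{\alpha,2\})$.
Let $Z_1^*,Z_2^*,\dots$ be i.i.d.\ with distribution $F$.
Applying the quantile function of $F$ to each coordinate carries the density $c_n$ on $(0,1)^n$ to the law of $(Z_{g1},\dots,Z_{gn})$, and the uniform density to the law of $(Z_1^*,\dots,Z_n^*)$.
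As $c_n\leq M$, every Borel set $B$ satisfies
\begin{equation}\label{eq:compare}
\Pp\big((Z_{g1},\dots,Z_{gn})\in B\big)\leq M\,\Pp\big((Z_1^*,\dots,Z_n^*)\in B\big).
\end{equation}

Given $t>0$, split $Z_i^*$ into $Z_i^*\mathbf 1[|Z_i^*|\leq t]$ and $Z_i^*\mathbf 1[|Z_i^*|>t]$, and center each part.
Apply Chebyshev's inequality to the sum of the first parts and Markov's inequality to the sum of the second parts.
Since $1<p<2$,
\[
\Pp\Big(\Big|\sum_{i=1}^n(Z_i^*-\mu)\Big|>2t\Big)
\leq\frac{n\,\E[Z^2;|Z|\leq t]}{t^2}+\frac{2n\,\E[|Z|;|Z|>t]}{t}
\leq\frac{2n\,\E|Z|^p}{t^p}.
\]
Now condition on $N_g$, which is independent of the scores, and use \eqref{eq:compare}.
The remainder $R_g=\Sigma_g-\mu N_g$ satisfies
\begin{equation}\label{eq:remainder}
\Pp(|R_g|>2t)\leq 2M\,\E[N_g]\,\E|Z|^p\,t^{-p}.
\end{equation}

If $\mu>0$, then for every $\epsilon\in(0,1)$,
\begin{equation}\label{eq:sandwich}
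\begin{aligned}
\Pp(\Sigma_g>t)&\geq\Pp\big(\mu N_g>(1+\epsilon)t\big)-\Pp(|R_g|>\epsilon t),\\
\Pp(\Sigma_g>t)&\leq\Pp\big(\mu N_g>(1-\epsilon)t\big)+\Pp(|R_g|>\epsilon t).
\end{aligned}
\end{equation}
Divide by $\oH(t)$ and let $t\to\infty$.
By \eqref{eq:remainder} and $t^{-p}=o(\oH(t))$, the right-hand sides tend to $\mu^\beta(1\pm\epsilon)^{-\beta}$.
Letting $\epsilon\downarrow0$ gives $\Pp(\Sigma_g>t)/\oH(t)\to\mu^\beta$, and \eqref{eq:rv} follows.

If $\mu\leq0$, then $\Sigma_g\leq R_g$, so $\Pp(\Sigma_g>t)=O(t^{-p})$ with $p>\beta$.
By the argument for \eqref{eq:log}, such a tail cannot satisfy \eqref{eq:rv}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:average}}\label{sec:proof:average}

\begin{proof}
For fixed $n$, we adapt the convolution argument of \citet[Section VIII.8]{Fe71}.
Let $\epsilon\in(0,1)$, $\delta=\epsilon/n$ and $x>0$.
If $T_n>x$, then one term exceeds $(1-\epsilon)x$ or two terms exceed $\delta x$.
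Conversely, $T_n>x$ on each of the $n$ disjoint events where one term exceeds $(1+\epsilon)x$ and the others lie in $[-\delta x,\delta x]$.
Hence \eqref{eq:compare} gives
\[
n\oF((1+\epsilon)x)\big(1-Mn\,\Pp(|Z|>\delta x)\big)
\leq\Pp(T_n>x)
\leq n\oF((1-\epsilon)x)+Mn^2\oF(\delta x)^2.
\]
Take $x=nt$, and let $t\to\infty$ and then $\epsilon\downarrow0$.
This yields $\Pp(T_n/n>t)/\oF(t)\to n^{1-\alpha}$.

Next, fix $\rho\in(2^{-\alpha},1/2)$, so that $\oF(2t)\leq\rho\oF(t)$ for all $t$ beyond some $t_0>0$.
By Markov's inequality and the convexity of $x\mapsto(x-t)_+$, for $t>t_0$ and all $n$,
\[
\Pp(T_n/n>2t)\leq\frac{\E[(Z-t)_+]}{t}
\leq\sum_{k\geq0}2^k\oF(2^kt)\leq\frac{\oF(t)}{1-2\rho}.
\]
Since $\oF(t)=O(\oF(2t))$, the ratios $\Pp(T_n/n>t)/\oF(t)$ are bounded uniformly in $n$ for large $t$.
Averaging over the law of $N_g$ and applying bounded convergence completes the proof.
\end{proof}

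\subsection{Proof of Theorem \ref{thm:wcr}}\label{sec:proof:wcr}

\begin{proof}
Jensen's inequality given $N_g$ yields $\E[(\Sigma_g/N_g)^2]\leq\E[Z^2]<\infty$ for each coordinate.
Thus the $B_g$ are i.i.d.\ and square integrable, with mean zero by \eqref{eq:model}.
As $\widehat\theta^{\mathrm{WCR}}-\theta=(\sum_gA_g)^{-1}\sum_gB_g$, the law of large numbers and the central limit theorem give the first claim.

The OLS estimator is also $\sqrt G$-consistent.
Indeed, $\mu=\E[\Sigma_g/N_g]=0$, so $\E[\Sigma_g]=0$, and $\E[\Sigma_g^2]\leq M\E[N_g]\E[Z^2]$ by \eqref{eq:compare}.
Hence $\sum_gS_g=O_p(\sqrt G)$, while $\sum_gX_g'X_g\succeq\sum_gA_g=G(Q+o_p(1))$.

For either choice of $\widetilde\theta$, the identity $\widehat B_g-B_g=-A_g(\widetilde\theta-\theta)$ now gives
\[
\frac1G\sum_g\|\widehat B_g-B_g\|^2
\leq G\|\widetilde\theta-\theta\|^2\cdot\frac{\max_g\|A_g\|}{G}\cdot\frac1G\sum_g\|A_g\|=o_p(1),
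\]
where the middle factor vanishes because $\E\|A_g\|<\infty$.
By the Cauchy--Schwarz inequality and the law of large numbers, $G^{-1}\sum_g\widehat B_g\widehat B_g'\overset{p}{\to}\E[B_gB_g']$.
The second claim follows.
\end{proof}

\section{Details of Section \ref{sec:main}}\label{sec:details}

\subsection{The Case $2\leq\beta<\alpha$}\label{sec:details:exponents}

Only \eqref{eq:remainder} needs a replacement.
Fix $r\in(\beta,\alpha)$.
Chebyshev's inequality and \eqref{eq:compare} bound $\Pp(|T_n-n\mu|>t)$ by $Cnt^{-2}$, while the inequalities of Markov and Minkowski bound it by $Cn^rt^{-r}$.
Here $C$ does not depend on $n$ or $t$.
The geometric mean of these bounds with weights $1-\lambda$ and $\lambda$ is $Cn^at^{-p}$, where
\[
a=1+\lambda(r-1),\qquad p=a+1-\lambda.
\]
At $\lambda=(\beta-1)/(r-1)\in(0,1)$ we have $a=\beta<p$, so a slightly smaller $\lambda$ gives $a<\beta<p$.
Then $\Pp(|R_g|>t)\leq C\,\E[N_g^a]\,t^{-p}$ with $\E[N_g^a]<\infty$, and the rest of the proof is unchanged.

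\subsection{A Copula Bound That Depends on $n$}\label{sec:details:uniform}

Let $F_0$ be uniform on $[0,2]$, and let $\oF_1(z)=(2/z)^3$ for $z\geq2$.
Their means are $1$ and $3$.
The mixture $F=(F_0+F_1)/2$ is continuous, has mean $2$, and is RV with exponent $3$.
Let $J$ be uniform on $\{0,1\}$, and let $I$ be the set of integers in $\bigcup_{k\geq2}(k!,\,2\cdot k!]$.
Given $J$, draw the $Z_{gi}$ independently, from $F_J$ if $i\in I$ and from $F$ otherwise.
Each $Z_{gi}$ has distribution $F$, and $c_n\leq2^n$ because $F_j\leq2F$ as measures.
Draw $N_g$ independently from any $H$ that is RV with exponent $\beta\in(1,2)$.

Put $m_j(n)=\E[T_n|J=j]=2n+(2j-1)\,|I\cap[1,n]|$.
Chebyshev's inequality given $(J,N_g)$ yields $\Pp(|\Sigma_g-m_J(N_g)|>t)=O(t^{-2})$.
Since $\sum_{l<k}l!=o(k!)$, for every $x>0$ we have
\[
\frac{m_j(\lfloor x\,k!\rfloor)}{k!}\to f_j(x):=2x+(2j-1)\min\{(x-1)_+,1\}
\quad\text{as }k\to\infty.
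\]
Both $m_j$ and $f_j$ are strictly increasing, and $f_j$ is continuous.
If $0<x<f_j^{-1}(y)<x'$, it follows that $\oH(x'k!)\leq\Pp(m_j(N_g)>y\,k!)\leq\oH(x\,k!)$ for large $k$.
Using \eqref{eq:sandwich} with $m_J(N_g)$ in place of $\mu N_g$, we obtain
\[
\frac{\Pp(\Sigma_g>y\,k!)}{\oH(k!)}\to\frac{f_0^{-1}(y)^{-\beta}+f_1^{-1}(y)^{-\beta}}{2}
\quad\text{for every }y>0.
\]
Now $f_0^{-1}(2)=f_1^{-1}(2)=1$, $f_0^{-1}(3)=2$ and $f_1^{-1}(3)=4/3$.
By the concavity of $x\mapsto x^{\beta/2}$,
\[
\frac{\Pp(\Sigma_g>3\cdot k!)}{\Pp(\Sigma_g>2\cdot k!)}
\to\frac{(1/2)^\beta+(3/4)^\beta}{2}
\leq\Big(\frac{13}{32}\Big)^{\beta/2}<\Big(\frac23\Big)^\beta.
\]
Thus \eqref{eq:rv} fails at $z=3/2$.

\end{document}
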